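# A Short Proof of the Oracle Theorem for Adaptive Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldberg and Kosorok (2011) stated a theorem on the consistency, limit law and oracle property of an adaptively penalized linear classifier. We show that a single convexity argument gives the rate of convergence, the limit law and the oracle property together, in both the regular and the non-regular framework. The result is an asymptotic expansion that needs no assumption beyond theirs. It also shows that their statement is false as printed, in two respects. We give counterexamples and, when the score covariance is nonsingular, recover each printed conclusion in exactly the cases where it is true.

## 1 Introduction

Laber and Murphy (2011) showed that the usual confidence intervals for the test error of a linear classifier can fail when the optimal decision boundary carries positive probability. In response, Goldberg and Kosorok (2011), henceforth GK, added to the loss a penalty supported on observations near the estimated boundary. Their main result, Theorem 3.2, asserts that the penalized classifier is strongly consistent and asymptotically normal. It also asserts that a boundary of positive probability is recovered exactly, with probability tending to one.

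Their proof follows the scheme familiar from Knight and Fu (2000) and Zou (2006). It bounds the weights uniformly, finds an extended-valued limit of the localized criterion, proves tightness, and invokes an argmax theorem. A second argument, based on uniform bounds for empirical subgradients, addresses the oracle property. The regular case is treated separately. We know of no other proof of this theorem.

Related penalties appear in Q-learning (Song et al. 2011; Goldberg, Song, and Kosorok 2013). Rocha, Wang, and Yu (2009) obtain limit laws for convex losses with nonadaptive penalties. Hejný, Wallin, and Bogdan (2025) study exact recovery by comparing a minimizer with its projection, as GK do. They first establish weak convergence, and they assume a stochastic Lipschitz condition.

We make the comparison with the projection first, inside a unit ball. A bounded convex function is Lipschitz on a smaller ball, so a sufficiently steep penalty puts the minimizer in the subspace where the penalty vanishes. On that subspace the criterion is nearly quadratic, and this locates the minimizer. No limit process, argmax theorem, separate tightness proof, uniform subgradient bound or division into cases is needed.

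The ingredients are classical. The first step is the exact penalty principle (Clarke 1983, Proposition 2.4.3), and the second is the argument of Hjort and Pollard (1993) for the nearness of minimizers. The expansion of the loss follows Niemiro (1992). We prove what we need of all three.

Two claims in the original proof do not follow from its assumptions, and the printed theorem can fail with them. The boundary points need not span the boundary, and the points close to the boundary can produce a bias. Our theorem keeps the original assumptions and accounts for both effects.

Section 2 describes the penalty. Section 3 states the theorem, derives the conclusions of GK, and gives the counterexamples. A short discussion follows, and the remaining proofs are in the Appendix.

## 2 The Penalized Criterion Function

Let $(X_i,Y_i)$, $i\le n$, be i.i.d. copies of $(X,Y)\in\mathbb R^p\times\{-1,1\}$, with empirical measure $\mathbb P_n$. Write $L(\beta)=L(X,Y,\beta)$ for the loss. The conditions that GK take from Laber and Murphy (2011) are as follows.

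- (A1) $L(\beta)$ is convex in $\beta$.
- (A2) $Q(\beta)=EL(\beta)$ is finite for every $\beta$.
- (A3) $Q$ has a unique minimizer $\beta^*$.
- (A4) $L$ has a subgradient $g(\beta)=g(X,Y,\beta)$ with $E\|g(\beta)\|^2<\infty$ for $\beta$ near $\beta^*$.
- (A5) $Q$ is twice differentiable at $\beta^*$, with positive definite Hessian $H$.

Put $T=\beta^{*\prime}X$. We also use two of GK's conditions on the covariates.

- (B1) $\|X\|\le M$ almost surely.
- (B2) $P(0<|T|\le t)\le Ct$ for all small $t>0$, and hence, after enlarging $C$, for all $t>0$.

We need neither Laber and Murphy's condition (A6) nor GK's condition (B3), which says that $\operatorname{Var}(X)$ is positive definite.

Fix $\alpha\in(0,1/2)$ and write
$$h=n^{-\alpha},\qquad k(t)=h^{-1}(1-|t|/h)_+ .$$
Let $\hat\beta_n$ minimize $\mathbb P_nL(\beta)$. The weights of GK are $\sqrt n\,k(\hat\beta_n'X_i)$, and their adaptive classifier $\tilde\beta_n$ minimizes
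$$Q_n(\beta)=n\,\mathbb P_nL(\beta)+\lambda_n\sqrt n\;\mathbb P_n\,k(\hat\beta_n'X)\,|\beta'X| .$$
Any measurable choice of minimizers is allowed, with the value $0$ if none exists. (Our copy of GK omits the absolute value in the weights and shows (B2) with a reversed, one-sided inequality. We follow the forms used in their Eqs. 4 and 6.)

Separating the points off the boundary from those on it gives
$$Q_n(\beta^*+u/\sqrt n)-Q_n(\beta^*)=A_n(u)+\lambda_nB_n(u)+\lambda_nJ_n(u),\tag{1}$$
where the three convex functions are
$$\begin{aligned}
A_n(u)&=n\,\mathbb P_n\{L(\beta^*+u/\sqrt n)-L(\beta^*)\},\\
B_n(u)&=\mathbb P_n\,k(\hat\beta_n'X)\,1_{T\ne0}\,\big(|\sqrt nT+u'X|-|\sqrt nT|\big),\\
J_n(u)&=\mathbb P_n\,k(\hat\beta_n'X)\,1_{T=0}\,|u'X| .
\end{aligned}$$
With $\operatorname{sgn}(0)=0$, define
$$b_n=E[k(T)\operatorname{sgn}(T)X],\qquad \Sigma=E[1_{T=0}XX'],\qquad S=\ker\Sigma .$$
Thus $u\in S$ if and only if $u'X=0$ almost surely on $\{T=0\}$. In particular, $\beta^*\in S$. Let $P_S$ be the orthogonal projection onto $S$. The next lemma says that $B_n$ is nearly linear and that $J_n$ rises steeply away from $S$.

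**Lemma 2.1.** *Assume (B1), (B2) and $\hat\beta_n-\beta^*=O_p(n^{-1/2})$. Then:*

*(a) $\|b_n\|\le CM$, and $B_n(u)=b_n'u+o_p(1)$ for each $u$.*

*(b) Almost surely, $J_n=0$ on $S$ and $J_n(u)\ge n^\alpha c_n\|u-P_Su\|$ for all $u$, where $c_n$ converges in probability to a positive constant.*

*Proof of Lemma 2.1.* We have $|\hat\beta_n'X_i-T_i|\le\rho_n:=M\|\hat\beta_n-\beta^*\|$. We work on the event $\rho_n\le h/2$, whose probability tends to one, and set $c_n=0$ outside it.

(a) The function $k$ is bounded by $h^{-1}$, vanishes outside $[-h,h]$, and is $h^{-2}$-Lipschitz. Put $\psi=k(T)\operatorname{sgn}(T)X$. By (B2),
$$\|b_n\|\le CM,\qquad E\|\mathbb P_n\psi-b_n\|^2\le \frac{CM^2}{nh}\to0 .$$
Let $m=M\|u\|$. The factor $1_{T\neq0}(|\sqrt nT+u'X|-|\sqrt nT|)$ is at most $m$ in absolute value, and it equals $\operatorname{sgn}(T)u'X$ unless $0<|T|\le m/\sqrt n$. Replacing first $k(\hat\beta_n'X)$ by $k(T)$, and then this factor by $\operatorname{sgn}(T)u'X$, we get
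$$|B_n(u)-u'\mathbb P_n\psi|\le\frac{m\rho_n}{h^2}\,\mathbb P_n1_{0<|T|\le2h}+\frac{2m}{h}\,\mathbb P_n1_{0<|T|\le m/\sqrt n}.$$
By (B2) and Markov's inequality, both terms are $O_p(n^{\alpha-1/2})=o_p(1)$.

(b) Almost surely, each $X_i$ with $T_i=0$ is orthogonal to $S$. Hence $J_n(u)=J_n(w)$ for $w=u-P_Su$, and $J_n=0$ on $S$. For the same observations, $k(\hat\beta_n'X_i)\ge1/(2h)$. Choose $\sigma>0$ with $w'\Sigma w\ge\sigma\|w\|^2$ on $S^\perp$, and let $\Sigma_n=\mathbb P_n1_{T=0}XX'$. Since $(w'X)^2\le M\|w\|\,|w'X|$, for $w\neq0$ we have
$$J_n(w)\ge\frac{w'\Sigma_nw}{2hM\|w\|}\ge n^\alpha\,\frac{\sigma-\|\Sigma_n-\Sigma\|}{2M}\,\|w\| .$$
Finally, $\Sigma_n\to\Sigma$ by the law of large numbers. ∎

## 3 Asymptotic Behavior of the Adaptive Classifier

Let $Z_n=\sqrt n\,\mathbb P_ng(\beta^*)$ and $\Omega=E[g(\beta^*)g(\beta^*)']$. Let
$$K=U(U'HU)^{-1}U',$$
where the columns of $U$ form a basis of $S$, with $K=0$ if $S=\{0\}$. Then $-Kz$ is the minimizer of $z'u+\frac12u'Hu$ over $u\in S$.

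**Theorem 3.1.** *Assume (A1)–(A5), (B1) and (B2). Let $\lambda_n>0$ be bounded, with $n^\alpha\lambda_n\to\infty$. Then $\tilde\beta_n\to\beta^*$ almost surely, $P(\tilde\beta_n\in S)\to1$, and*
$$\sqrt n(\tilde\beta_n-\beta^*)=-K(Z_n+\lambda_nb_n)+o_p(1).\tag{2}$$
*In particular, $\sqrt n(\tilde\beta_n-\beta^*)+\lambda_nKb_n\to_dN(0,K\Omega K)$.*

The proof is in the Appendix.

To compare this with the statement of GK, suppose as they do that $\beta^*\ne0$ and that $\lambda_n$ is bounded away from zero and infinity. Put $v=\beta^*/\|\beta^*\|$, $V=\operatorname{span}(v)$ and $P_V=vv'$. Their non-regular condition is

- (NR) $P(T=0)>0$.

Besides strong consistency, they assert that under (NR)
$$P(\tilde\beta_n\in V)\to1\quad\text{and}\quad\sqrt n(\tilde\beta_n-\beta^*)\to_dN\big(0,(v'Hv)^{-2}P_V\Omega P_V\big),\tag{3}$$
and that otherwise
$$\sqrt n(\tilde\beta_n-\beta^*)\to_dN(0,H^{-1}\Omega H^{-1}).\tag{4}$$

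**Corollary 3.2.** *Assume the conditions of Theorem 3.1, with $\beta^*\neq0$ and $\lambda_n$ bounded away from zero.*

*(i) Suppose (NR) holds. If $S=V$, then (3) holds. If $S\ne V$ and $\Omega$ is nonsingular, then both parts of (3) fail.*

*(ii) Suppose (NR) fails. Then (4) holds if and only if $b_n\to0$.*

The proof is in the Appendix.

**Remark 3.3.** The original proof relies on both conditions in the corollary.

After their Eq. 13, GK use that $E(|u'X|\mid T=0)>0$ for every $u\notin V$. This is exactly the condition $S=V$. They attribute it to (B3), which does not imply it.

Their Eq. 2 says that the weights off the boundary are uniformly $o_p(\sqrt n)$. Whenever this is true, $B_n(u)=o_p(1)$, and so $b_n\to0$ by Lemma 2.1(a). It is not true in general, because the limit in their Eq. 5 is one and not zero.

The corollary therefore covers every case in which these two steps are valid. Part (i) needs only the first.

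**Example 3.4.** Each of (3) and (4) can fail under all the assumptions of GK. Let $e_j$ denote the coordinate vectors, and take
$$L(\beta)=\tfrac12(Y-\beta'X)^2,\qquad P(Y=1\mid X)=\tfrac12(1+e_1'X),\qquad\lambda_n=1 .$$
Let $\xi$ be uniform on $[-1,1]$. In both designs below, $X$ is bounded and centered, with nonsingular covariance. Since $E(Y\mid X)=e_1'X$, we have $\beta^*=e_1$, and both $H=E[XX']$ and $\Omega=E[(1-T^2)XX']$ are positive definite. Given $T\neq0$, the variable $T$ is uniform on $[-1,1]$. So (A1)–(A5) and (B1)–(B3) hold.

(a) Let $X=\xi\eta\in\mathbb R^3$, where $\eta$ is independent of $\xi$ and uniform on $\{e_1,\,e_2,\,e_1+e_3\}$. Then $P(T=0)=1/3$ and $S=\operatorname{span}(e_1,e_3)\ne V$. Both parts of (3) fail.

(b) Let $X=(\xi,\operatorname{sgn}\xi)'$. Then (NR) fails, and
$$b_n=\int_0^h\frac{1-t/h}{h}\begin{pmatrix}t\\1\end{pmatrix}dt=\begin{pmatrix}h/6\\1/2\end{pmatrix},\qquad H=\begin{pmatrix}1/3&1/2\\1/2&1\end{pmatrix}.$$
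By (2), the limit law of $\sqrt n(\tilde\beta_n-\beta^*)$ has mean $-H^{-1}(0,1/2)'=(3,-2)'$, contrary to (4).

## 4 Discussion

The purpose of the penalty survives both corrections. On the event $\tilde\beta_n\in S$, the fitted score $\tilde\beta_n'X$ vanishes at almost every boundary point, whether or not $S=V$. This is the consequence of the oracle property that GK use for their confidence intervals, which we have not treated here.

The bias can be removed by tuning. Theorem 3.1 allows $\lambda_n=n^{-\alpha/2}$, and then $\lambda_nb_n\to0$ under (B1) and (B2) alone. The bias also vanishes for smooth designs. Suppose $T$ has a density $f$ away from zero and $\mu(t)=f(t)E(X\mid T=t)$ has a finite limit as $t\to0$. Then
$$b_n=\int_0^1(1-s)\{\mu(hs)-\mu(-hs)\}\,ds\to0 .$$

## A Proofs

Apart from elementary limit theorems, we use only the *convexity lemma*, in two forms.

- If finite convex functions on $\mathbb R^p$ converge on a dense set to a finite convex function, they converge to it uniformly on compact sets (Rockafellar 1970, Theorem 10.8).
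- If random finite convex functions on $\mathbb R^p$ converge in probability at each point to a nonrandom finite function, they converge to it uniformly on compact sets in probability (Pollard 1991; Hjort and Pollard 1993, Lemma 1).

In the next lemma, $S$ is any subspace and $K$ is formed from it as in Section 3.

**Lemma A.1.** *Let $f_n$ and $j_n$ be random finite convex functions on $\mathbb R^p$ such that*

- *$f_n(u)=z_n'u+\frac12u'Hu+o_p(1)$ for each $u$, where $z_n=O_p(1)$;*
- *$j_n=0$ on $S$, and $j_n(u)\ge\gamma_n\|u-P_Su\|$ for all $u$, where $\gamma_n\to_p\infty$.*

*Then, with probability tending to one, $f_n+j_n$ attains its minimum and all its minimizers lie in $S$. They are within $o_p(1)$ of $-Kz_n$.*

*Proof of Lemma A.1.* Put $q_n(u)=z_n'u+\frac12u'Hu$ and $u_n=-Kz_n\in S$. Since $u_n=O_p(1)$, the convexity lemma applied to $f_n(u)-z_n'u$ gives
$$\varepsilon_n:=\sup_{\|u-u_n\|\le2}|f_n(u)-q_n(u)|=o_p(1),\qquad\text{and so}\qquad m_n:=\sup_{\|u-u_n\|\le2}|f_n(u)|=O_p(1).$$
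Let $\mathcal B$ be the closed unit ball about $u_n$. Then $f_n$ is $2m_n$-Lipschitz on $\mathcal B$, because its slope along any chord is at most its slope along the next unit of the same line. Let $\kappa>0$ be the least eigenvalue of $H$. We work on the event $\{\gamma_n>2m_n,\ 4\varepsilon_n<\kappa\}$, whose probability tends to one.

Let $u$ be any minimizer of $f_n+j_n$ over $\mathcal B$. Since $u_n\in S$, the point $P_Su$ also lies in $\mathcal B$. Comparing $u$ with $P_Su$ gives
$$\gamma_n\|u-P_Su\|\le j_n(u)\le f_n(P_Su)-f_n(u)\le2m_n\|u-P_Su\| ,$$
so $u\in S$. Comparing $u$ with $u_n$ now gives $f_n(u)\le f_n(u_n)$. As $u_n$ minimizes $q_n$ on $S$,
$$\kappa\|u-u_n\|^2\le(u-u_n)'H(u-u_n)=2\{q_n(u)-q_n(u_n)\}\le4\varepsilon_n<\kappa .$$
Thus every minimizer over $\mathcal B$ is an interior point. By convexity, these points are exactly the global minimizers. They lie in $S$, within $2\sqrt{\varepsilon_n/\kappa}$ of $u_n$. ∎

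*Proof of Theorem 3.1.* We first expand the loss. The vector $Eg(\beta^*)$ is a subgradient of $Q$ at $\beta^*$, so it equals $\nabla Q(\beta^*)=0$. Hence $Z_n\to_dN(0,\Omega)$. Fix $u$, and for $t>0$ let
$$D_t=t^{-1}\{L(\beta^*+tu)-L(\beta^*)\}-u'g(\beta^*).$$
By convexity, $D_t$ decreases as $t\downarrow0$, and $0\le D_t\le u'\{g(\beta^*+tu)-g(\beta^*)\}$. By (A5), $ED_t=\frac t2u'Hu+o(t)$. Therefore $D_t\downarrow0$ almost surely, and $ED_t^2\to0$ by (A4) and dominated convergence. For $t=n^{-1/2}$, the variable $A_n(u)-Z_n'u=\sqrt n\,\mathbb P_nD_t$ has mean tending to $\frac12u'Hu$ and variance at most $ED_t^2$. Hence
$$A_n(u)=Z_n'u+\tfrac12u'Hu+o_p(1).\tag{5}$$

We now use Lemma A.1 twice. With $f_n=A_n$, $j_n=0$ and the subspace $\mathbb R^p$, it gives $\hat\beta_n-\beta^*=O_p(n^{-1/2})$. By (5) and Lemma 2.1, it then applies to $S=\ker\Sigma$ with
$$f_n=A_n+\lambda_nB_n,\qquad j_n=\lambda_nJ_n,\qquad z_n=Z_n+\lambda_nb_n,\qquad\gamma_n=\lambda_nn^\alpha c_n .$$
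In view of (1), this proves (2). Since $\beta^*\in S$, it also proves $P(\tilde\beta_n\in S)\to1$.

For strong consistency, note that the penalty in $n^{-1}Q_n(\beta)$ is at most $\lambda_nn^{\alpha-1/2}M\|\beta\|$, whatever the value of $\hat\beta_n$. So, almost surely, $n^{-1}Q_n\to Q$ at all rational points, and therefore uniformly on compact sets. For each $\delta>0$, (A3) then implies that eventually $Q_n>Q_n(\beta^*)$ on the sphere $\|\beta-\beta^*\|=\delta$. By convexity, $Q_n$ then attains its minimum, and does so only inside that sphere. ∎

*Proof of Corollary 3.2.* (i) If $S=V$, then $K=(v'Hv)^{-1}P_V$. Moreover,
$$0\le\beta^{*\prime}b_n=E[k(T)|T|]\le P(0<|T|\le h)\le Ch .$$
So $Kb_n\to0$, and Theorem 3.1 gives (3).

If $S\ne V$, choose a nonzero $w\in S$ orthogonal to $V$. Then $Kw\ne0$. When $\Omega$ is nonsingular, Theorem 3.1 shows that $\sqrt n\,w'\tilde\beta_n$, after a bounded nonrandom shift, has a nondegenerate normal limit. But either part of (3) would force $\sqrt n\,w'\tilde\beta_n\to_p0$.

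(ii) Here $S=\mathbb R^p$ and $K=H^{-1}$. By Theorem 3.1, (4) holds if and only if the bounded nonrandom shift $\lambda_nH^{-1}b_n$ tends to zero. This is equivalent to $b_n\to0$. ∎
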